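\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,array}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Gi}{{\cal G}_{inst}}
\newcommand{\Gu}{{\cal G}_{ud}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Link delays can achieve a network coding capacity that no block code achieves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding on acyclic networks is usually studied with the link delays ignored. For scalar linear codes no solvable network is missed in this way: Prasad and Rajan proved that a solution of the unit-delay network gives a solution of the instantaneous network over a larger field. We show that this fails for nonlinear codes. We construct an acyclic multiple-unicast network which, when every edge has unit delay, is solved with zero error by binary, time-invariant, memory-free encoders and finite-state decoders. On the instantaneous network, every block code of rate one, of any length and over any finite alphabet, has error probability at least a fixed positive constant. Disjoint copies bring this constant arbitrarily close to one. The delays thus allow the capacity to be attained, although they do not change its value. We also consider scalar linear codes over any fixed finite field, with memory-free intermediate nodes and with filters at the sources and sinks. For these codes, solvability of a unit-delay network is undecidable, even when its instantaneous version is solvable over every field.
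\end{abstract}

\section{Introduction}
\label{sec1}

Coding at the intermediate nodes of a network can increase its throughput \cite{ACLY}, and linear coding suffices for multicast \cite{LYC}. For general demands, the first problem is whether a code exists. It can be posed for two versions of an acyclic network $\cal G$.
\begin{itemize}
\item In the \textit{instantaneous network} $\Gi$, symbols generated at different times never meet. Since the alphabet is arbitrary, this model includes all block codes.
\item In the \textit{unit-delay network} $\Gu$, every edge takes one time unit, so that even a node without memory may combine symbols generated at different times.
\end{itemize}

Koetter and M\'edard \cite{KoM} gave an algebraic description of linear codes in both models. When the nodes have enough memory, the delays can be compensated and their values do not matter \cite{Eff}. Prasad and Rajan \cite{PrR} compared the two models when the intermediate nodes are memory-free. They showed that delays can destroy a linear solution, and that they can reduce the required field size. They also proved that delays never create linear solvability \cite[Proposition 2]{PrR}: substituting a suitable element of an extension field for the delay operator $z$ turns a solution of $\Gu$ into one of $\Gi$. A large alphabet can therefore do whatever delays can do, as long as the code is linear. As linear codes are insufficient for general demands \cite{DFZ1}, it is natural to ask whether this remains true for all codes.

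The closest earlier result is that of Dougherty, Freiling and Zeger \cite{DFZ2}, who found a network of capacity one with no solution over any alphabet. It has two disjoint parts, one solvable exactly when the alphabet size is a power of two, and the other exactly when it is odd. This obstruction disappears once a vanishing error is allowed. Using $2^\ell$ symbols in one part and $2^\ell-1$ in the other gives a rate-one code with error probability $O(2^{-\ell})$. Unachievability of capacity has also been shown for networks with an adversary \cite{HLK}. We know of no earlier noiseless network whose capacity is attained by a code with delays, but by no block code even with vanishing error.

In this work we construct such a network. Table \ref{tab1} compares the linear and the general case.

\begin{table}[htbp]
\centering
\caption{What the solvability of $\Gu$ implies for $\Gi$}
\label{tab1}
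\begin{tabular}{|l|l|l|}
\hline
\textbf{Conclusion about $\Gi$} & \textbf{Scalar linear codes} & \textbf{General memory-free codes}\\
\hline
Solvable over some alphabet & \textit{Yes} \cite{PrR}. & \textit{No} (Theorem \ref{thm1}).\\
 & & \textit{Yes}, for feed-forward decoders (Proposition \ref{prop1}).\\
\hline
Rate one with vanishing error & \textit{Yes} \cite{PrR}. & \textit{No} (Theorem \ref{thm1}).\\
\hline
Rates approaching one & \textit{Yes} \cite{PrR}. & \textit{Yes} (Proposition \ref{prop1}).\\
\hline
\end{tabular}
\end{table}

Our results are the following.
\begin{itemize}
\item There is a multiple-unicast network for which $\Gu$ has a binary memory-free solution, while the error probability of codes for $\Gi$ is bounded away from zero, uniformly over all finite alphabets (Theorem \ref{thm1}). The bound can be brought arbitrarily close to one by enlarging the network (Corollary \ref{cor1}).
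\item The solution has a single bit of feedback, in a single decoder. Some feedback is necessary, and the separation cannot be strengthened to a gap in rate (Proposition \ref{prop1}).
\item Delays also change the linear problem. With memory-free intermediate nodes and filters at the sources and sinks, scalar linear solvability of $\Gu$ over any fixed finite field is undecidable (Theorem \ref{thm2}). For $\Gi$ this problem is a finite search. The known undecidability results for instantaneous networks \cite{Li,KuY} use alphabets or vectors of unbounded size.
\end{itemize}

Section \ref{sec2} describes the model. Section \ref{sec3} gives the network of Theorem \ref{thm1} and the steps of its analysis. Section \ref{sec4} treats linear codes, and Section \ref{sec5} lists some open questions. The proofs are in the appendices.

\section{Memory-free codes for acyclic networks with delays}
\label{sec2}

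A network is a finite acyclic directed multigraph. Each source has no incoming edges and generates one message. Each sink has no outgoing edges and demands one message. The network is \textit{multiple-unicast} if every message is demanded by exactly one sink. Messages and edges use a common finite alphabet $A$, with $|A|\geq2$. We write $\Gamma_I(v)$ for the set of edges entering a node $v$, regarding a message as an imaginary edge entering its source.

A \textit{memory-free code} assigns an arbitrary function $f_e$ to each edge $e$. In $\Gi$, the symbol on $e$ is
\[
y_e=f_e\big(y_p:p\in\Gamma_I(tail(e))\big),
\]
and each sink applies a decoding function to the symbols that it receives. The \textit{error probability} is the probability that some sink is wrong when the messages are independent and uniform. A code with no error is a \textit{solution}. A block code of length $\ell$ and rate one, in which the nodes process each block in any way, is just a code over the alphabet $A^\ell$. A $(k,\ell)$ \textit{code} has messages in $A^k$ and edge symbols in $A^\ell$. The \textit{capacity} is the supremum of $k/\ell$ over all such codes with no error.

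In $\Gu$ the messages are sequences, equal to an idle symbol $0$ at negative times. The symbol on $e$ at time $i$ is
\[
y_e[i]=f_e\big(y_p[i-1]:p\in\Gamma_I(tail(e))\big).
\]
The code is a \textit{solution with decoding delay} $D$ if, for all messages and all $i$, each sink can compute the $i$th symbol of its demand from what it has received up to time $i+D$. Thus only the sinks have memory. Such memory would be of no use in $\Gi$, where different times are independent. A decoder is \textit{feed-forward} if its output is a fixed function of a window of received symbols of fixed length.

\section{A network that is solvable only with delays}
\label{sec3}

\begin{theorem}
\label{thm1}
There are an acyclic multiple-unicast network $\cal G$ and a constant $\epsilon_0>0$ with the following properties.
\begin{enumerate}
\item[(A)] $\Gu$ has a binary memory-free solution, in which every $f_e$ is a Boolean polynomial of degree at most two. All the decoders are feed-forward except one, which also contains a one-bit accumulator.
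\item[(B)] Every code for $\Gi$, over every finite alphabet, has error probability at least $\epsilon_0$.
\end{enumerate}
\end{theorem}

The next proposition shows that neither the accumulator nor the restriction to rate exactly one can be removed.

\begin{proposition}
\label{prop1}
Let $\cal G$ have $h$ messages, and let $\Gu$ have a memory-free solution over $A$ with decoding delay $D$.
\begin{enumerate}
\item[(A)] If all the decoders are feed-forward, then $\Gi$ has a solution over $A$.
\item[(B)] For every $k\geq1$, $\Gi$ has a $(k,k+D)$ code with no error, and a rate-one code of length $k+D$ that succeeds with probability at least $|A|^{-hD}$.
\end{enumerate}
\end{proposition}
\textit{Proof:} See Appendix \ref{appA}.

\begin{corollary}
\label{cor1}
For every $\epsilon>0$ there is an acyclic multiple-unicast network of capacity one such that $\Gu$ has a binary memory-free solution, while every rate-one block code for $\Gi$ succeeds with probability at most $\epsilon$.
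\end{corollary}
\textit{Proof:} See Appendix \ref{appA}.

The following example contains the idea behind Theorem \ref{thm1}.

\begin{example}
\label{exm1}
Binary sequences that vanish at negative times form a Boolean ring under symbolwise addition and multiplication, that is, an associative ring in which $xx=x$. Let $\bar x$ be the sequence $x$ delayed by one unit. The map $x\mapsto\bar x$ is injective and respects both operations. The differential encoder $x\mapsto x+\bar x$ is also injective, since an accumulator inverts it.

No finite nonzero Boolean ring has a map with these properties. Such a ring is isomorphic to some $\F_2^k$, and so has an identity $e\neq0$. An injective endomorphism $\alpha$ is an automorphism and must fix $e$. Hence $e+\alpha e=0$, and $x\mapsto x+\alpha x$ loses at least one bit, however large the ring is.
\end{example}

We shall build a network in which every code of small error probability gives rise to such a finite ring and such a map.

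\subsection{Construction of the network}
\label{subsec3a}

There are five main messages $m,m',x,y,w$. A \textit{term} is an element of the $\F_2$-vector space $V$ with basis
\[
x,\quad y,\quad w,\quad \bar x,\quad \bar y,\quad \bar w,\quad xy,\quad xw,\quad yw,\quad \bar yw,\quad \bar x\bar y .
\]
We use the following \textit{rules}. In each of them, the sequence on the left can be computed from those on the right.
\begin{enumerate}
\item[(R1)] Each basis term $\leftarrow$ those of $x,y,w$ that occur in it, with or without a bar.
\item[(R2)] $\bar x+\bar y\leftarrow x+y$; \quad $\bar x+\bar w\leftarrow x+w$.
\item[(R3)] $xy+xw\leftarrow x,\,y+w$; \quad $xy+yw\leftarrow y,\,x+w$; \quad $xw+yw\leftarrow w,\,x+y$.
\item[(R4)] $xy+xw+yw+w\leftarrow x+w,\,y+w$.
\item[(R5)] $xy+xw\leftarrow x,\,xy+w$.
\item[(R6)] $\bar x\bar y+\bar w\leftarrow xy+w$.
\item[(R7)] $\bar yw+xw\leftarrow w,\,\bar y+x$; \quad $\bar x\bar y+\bar yw\leftarrow y,\,\bar x+w$.
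\item[(R8)] $x\leftarrow\bar x$.
\item[(R9)] $x\leftarrow x+\bar x$.
\end{enumerate}
Rules (R1)--(R7) need only delays and products. Rule (R8) needs one unit of decoding delay, and (R9) needs the accumulator.

The \textit{signals} are the five main messages and, for $t\in V$,
\[
P_t=m+t,\qquad P'_t=m'+t,\qquad Q_t=m+m'+t,
\]
where $P_0$ and $P'_0$ are identified with $m$ and $m'$. The \textit{pivot} of $P_t$ and $Q_t$ is $m$, that of $P'_t$ is $m'$, and a message is its own pivot. The network will enforce the following \textit{dependencies} between signals.
\begin{enumerate}
\item[(D1)] $P_t\leftarrow m,x,y,w$; \quad $P'_t\leftarrow m',x,y,w$; \quad $Q_t\leftarrow Q_0,x,y,w$, for all $t\in V$.
\item[(D2)] $Q_{t+t'}\leftarrow P_t,P'_{t'}$, for all $t,t'\in V$.
\item[(D3)] $P_s\leftarrow m,s$ and $s\leftarrow m,P_s$, for $s\in\{x,y,w\}$.
\item[(D4)] $P'_x\leftarrow m',x$; \quad $Q_x\leftarrow Q_0,x$; \quad each of $m,m',x\leftarrow Q_x$ and the other two.
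\item[(D5)] $P_t\leftarrow m,P_{t_1},\dots,P_{t_k}$, for each rule $t\leftarrow t_1,\dots,t_k$.
\end{enumerate}

Every edge that we name ends at a new node with no other incoming edge. A node \textit{observes} a named edge if it receives an edge from the head of that edge. A named edge is \textit{formed from} some others if its tail is a new node that observes exactly those. The network is built in three steps.

\textit{1) Signal edges.} For a main message $\mu$, let $e_\mu$ be an edge leaving its source. For any other signal $W$, take a new node, and join each of the five sources to it both by an edge and by a path of two edges. Let $e_W$ be an edge leaving this node.

\textit{2) Chains.} Each signal $W$ has a list $S_1,\dots,S_N$ of sets of named edges, specified in step 3. Put $Z_0=e_W$. For $j=1,\dots,N$, add a source with a new message $v_j$, called a \textit{key}, and an edge $K_j$ leaving it. Then
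\begin{itemize}
\item form $F_j$ from $Z_{j-1}$ and $K_j$, and form $K'_j$ from $K_j$;
\item form $Z_j$ from $F_j$ and $K'_j$;
\item add a sink that observes $F_j$ and the edges of $S_j$, and demands $v_j$.
\end{itemize}
If $W$ is a main message, add also a sink that observes $Z_N$ and demands $W$.

\textit{3) Lists.} Each dependency $W\leftarrow W_1,\dots,W_k$ puts the set $\{e_{W_1},\dots,e_{W_k}\}$ in the list of $W$. In addition, each signal that is not a message puts one set in the list of its pivot. This set consists of the last edge $Z_N$ of the chain of that signal and the edges $e_\nu$ of the four main messages $\nu$ other than the pivot.

The lists feed only sinks, so the network is acyclic. Every main message and every key is demanded exactly once. The chains adapt the reduction to multiple unicast of Dougherty and Zeger \cite{DoZ}. Part (A) of Theorem \ref{thm1} is verified in Appendix \ref{appA}.

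\subsection{Codes of small error probability for $\Gi$}
\label{subsec3b}

If part (B) is false, there is a sequence of codes for $\Gi$ with error probabilities tending to zero. We fix such a sequence, and write $n=|A|$. All objects below may vary along the sequence, and $n$ need not tend to infinity. An event holds \textit{with high probability} (w.h.p.) if its probability tends to one. \textit{Almost uniform} and \textit{almost independent} mean up to $o(1)$ in total variation. Exact statements are asserted for all sufficiently late members of the sequence.

For random variables, we write $Y\preceq Z$ if $Y=F(Z)$ w.h.p. for some function $F$. We write $Y\asymp Z$ if also $Z\preceq Y$. Two facts will be used repeatedly.
\begin{enumerate}
\item[(F1)] Let $Y$ be almost uniform on a set of size $N$, and let $Z$ take values in a set of size $N+o(N)$. If $Y\preceq Z$, then $Y\asymp Z$ and $Z$ is almost uniform.
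\item[(F2)] If $Y\preceq(Y',Z)$ and $Z$ is almost independent of $(Y,Y')$, then $Y\preceq Y'$.
\end{enumerate}
In (F1), the function recovering $Y$ has an image of size $N-o(N)$, so all but $o(N)$ values have exactly one preimage. For (F2), fix the best value of $Z$.

From now on, a signal other than a message stands for the random symbol on its edge.

\begin{lemma}
\label{lem1}
Every dependency $W\leftarrow W_1,\dots,W_k$ gives $W\preceq(W_1,\dots,W_k)$. Also, if $W$ has pivot $\mu$ and $M$ is the tuple of the other four main messages, then $\mu\preceq(W,M)$.
\end{lemma}
\textit{Proof:} See Appendix \ref{appB}.

The next lemma extracts a group from the code. Its zero-error form is known \cite{Mat,DFZ2,Li}. The passage from an almost associative operation to an exact group is also a known principle, and \cite{GoL} studies it under much weaker hypotheses. We prove the version that we need.

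\begin{lemma}
\label{lem2}
Let $a,b,c$ be independent and uniform on $A$. Let $T,U,U',g$ take values in $A$, and suppose that
\[
U\preceq(a,b),\quad U'\preceq(a,c),\quad g\preceq(b,c),\qquad
T\preceq(U,c),\quad T\preceq(U',b),\quad T\preceq(g,a),
\]
\[
a\preceq(T,b,c),\quad b\preceq(T,a,c),\quad c\preceq(T,a,b).
\]
Then there are an abelian group $G$ of order $n+o(n)$ and maps $\pi,\pi':A\to G$ such that $\pi(b)\asymp b$, $\pi'(c)\asymp c$ and $g\asymp\pi(b)+\pi'(c)$.
\end{lemma}

Li \cite{Li}, following an idea of Herrmann, represents an endomorphism of such a group by adding its value to an independent message. We use the same device for nonlinear terms.

\begin{lemma}
\label{lem3}
The sequence of codes yields finite nonzero $\F_2$-vector spaces $G$, independent uniform variables $x,y,w\in G$, and $G$-valued functions $\phi_t$ of $(x,y,w)$, for $t\in V$, with the following properties.
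\begin{enumerate}
\item[(i)] $\phi_{t+t'}=\phi_t+\phi_{t'}$, and $\phi_x=x$, $\phi_y=y$, $\phi_w=w$.
\item[(ii)] $\phi_t\preceq(\phi_{t_1},\dots,\phi_{t_k})$ for every rule $t\leftarrow t_1,\dots,t_k$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem4}
In Lemma \ref{lem3}, the space $G$ has the structure of a Boolean ring with an automorphism $\alpha$ for which $1+\alpha$ is injective.
\end{lemma}
\textit{Proofs:} See Appendices \ref{appC}, \ref{appD} and \ref{appE} for Lemmas \ref{lem2}, \ref{lem3} and \ref{lem4} respectively.

By Example \ref{exm1}, the conclusion of Lemma \ref{lem4} is impossible. This proves part (B) of Theorem \ref{thm1}.

\section{Existence of linear codes for $\Gu$}
\label{sec4}

We now turn to scalar linear codes over $\F_q$, and give the sources memory as in \cite{PrR}. An edge leaving a source carries its message multiplied by an element of $\F_q(z)$. Every other edge carries $z$ times an $\F_q$-linear combination of the sequences entering its tail. The code is a \textit{linear solution} if each demand is an $\F_q(z)$-linear combination of the sequences entering its sink. All the filters can be made causal at the cost of a finite decoding delay.

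Here a sink may filter each incoming sequence before cancelling interference. The zero-interference conditions of \cite{PrR} are stated for memory-free combinations at the sinks, and the following theorem is not claimed for that narrower class of decoders.

\begin{theorem}
\label{thm2}
From a finite system $\Sigma$ of polynomial equations with coefficients in $\mathbb{Z}[z]$, one can compute an acyclic network $\cal G$ with four sources such that, for every finite field $\F_q$,
\begin{enumerate}
\item[(A)] $\Gi$ has a scalar linear solution over $\F_q$;
\item[(B)] $\Gu$ has a linear solution over $\F_q$ if and only if $\Sigma$ has a solution in $\F_q(z)$.
\end{enumerate}
Consequently, for each fixed $q$, the existence of a linear solution of $\Gu$ over $\F_q$ is undecidable, even among networks satisfying (A).
\end{theorem}
\textit{Proof:} See Appendix \ref{appF}.

The last assertion uses the theorem of Pheidas \cite{Phe} for odd $q$ and Videla \cite{Vid} for even $q$: if $\F_q$ has characteristic $p$, no algorithm decides whether a system with coefficients in $\F_p[z]$ has a solution in $\F_q(z)$. The reduction is a von Staudt construction. Such constructions were applied to instantaneous networks in \cite{DFZ3}, and were combined with the same theorem for algebraic matroids in \cite{BoY}. The point here is that two paths of unequal length force the constant $z$ into the equations.

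One may also leave the field to the designer. Adding the equation $p=0$ to $\Sigma$ makes solvability of $\Gu$ over some finite field equivalent to solvability of $\Sigma$ in $\overline{\F}_p(z)$. A recent preprint of Fehm \cite[Corollary 1.6]{Feh}, which relies on a companion paper, shows the latter to be undecidable. Granting that result, this version of the problem is undecidable too.

\section{Concluding remarks}
\label{sec5}

For linear codes, a delay can be replaced by an element of a large field. Theorem \ref{thm1} shows that for general codes no finite alphabet need contain a replacement, even approximately. This is consistent with \cite{Eff}, since nodes that keep memory from one block to the next can imitate the delays. The loss comes from coding each block separately.

Our network has millions of nodes, because it uses every term in $V$, and we have not estimated $\epsilon_0$. It would be useful to have a small example. We also do not know whether a similar separation holds for a network whose unit-delay version is solvable over alphabets of every size.

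\appendices

\section{Proofs of Theorem \ref{thm1}(A), Proposition \ref{prop1} and Corollary \ref{cor1}}
\label{appA}

\begin{IEEEproof}[Theorem \ref{thm1}(A)]
Sources, and intermediate nodes with one incoming edge, forward their input. Let $W$ be a signal other than a message. The tail of $e_W$ receives each main message with delays one and two. Since $W[i]$ is a polynomial of degree at most two in the message symbols at times $i$ and $i-1$, this node can send $W$, delayed by two units, without memory.

In the chains, let the tails of $F_j$ and $Z_j$ add their inputs. The edges $F_j$ and $K'_j$ contain $v_j$ with the same delay, so the key cancels in $Z_j$. Hence each $Z_j$ carries a delayed copy of $W$, and $F_j$ carries the sum of delayed copies of $W$ and $v_j$. The sinks demanding main messages are satisfied.

The $j$th sink of a chain aligns the sequences on $S_j$, computes $W$ from them, and subtracts it from $F_j$ with the appropriate delay. For (D1)--(D4) and the additional sets of step 3, the definition of the signals gives a feed-forward computation of $W$. For (D5), the sink subtracts $m$, applies the rule and adds $m$ back. Only the sink for (R9) needs feedback. It recovers $x$ from $s=x+\bar x$ by $x[i]=s[i]+x[i-1]$, starting from $x[-1]=0$.
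\end{IEEEproof}

\begin{IEEEproof}[Proposition \ref{prop1}]
For (A), let each source repeat one symbol from time $0$ onwards. By acyclicity, each edge eventually carries the constant that the same functions $f_e$ give it in $\Gi$. The windows of the decoders are then constant, so these constants determine the demands.

For (B), send $k$ symbols of each message, followed by idle symbols. Let each edge of $\Gi$ carry the block of its symbols in $\Gu$ at times $0,\dots,k+D-1$. The symbols at negative times are known constants. Therefore each block is a function of the incoming blocks, and the sinks can decode. The same code serves messages of length $k+D$ whenever they all end in $D$ idle symbols, which has probability $|A|^{-hD}$.
\end{IEEEproof}

\begin{IEEEproof}[Corollary \ref{cor1}]
Take $r$ disjoint copies of the network of Theorem \ref{thm1}. Their messages are independent, so any code succeeds with probability at most $(1-\epsilon_0)^r$. The capacity is at least one by Proposition \ref{prop1}(B). It is at most one because some sink has a single incoming edge.
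\end{IEEEproof}

\section{Proof of Lemma \ref{lem1}}
\label{appB}

\begin{IEEEproof}
We identify edges with the symbols on them. Consider the chain of a signal with pivot $\mu$, and suppose that
\begin{equation}
\label{eqn1}
\mu\preceq(Z_N,M).
\end{equation}
We claim that $\mu\preceq(Z_0,M)$, and that $Z_0\preceq S_j$ for all $j$.

The symbol $Z_N$ is a function of $Z_j$ and the keys $v_{j+1},\dots,v_N$, and these keys are independent of $(\mu,M,Z_j)$. By (F2), $\mu\preceq(Z_j,M)$ for every $j\geq0$. The case $j=0$ is the first assertion, and by (F1) it shows that $(Z_0,M)$ is almost uniform.

As $Z_0$ is a function of $(\mu,M)$, we have $Z_0\preceq(Z_j,M)$. As $Z_j$ is a function of $Z_0$ and keys, $M$ is almost independent of $(Z_0,Z_j)$. Thus $Z_0\preceq Z_j\preceq(F_j,v_j)$ for $j\geq1$. The $j$th sink gives $v_j\preceq(F_j,S_j)$, and so $Z_0\preceq(F_j,S_j)$.

Let $\Omega$ consist of all the main messages and all the keys of the network except $v_j$. Both $Z_0$ and $S_j$ are functions of $\Omega$. Hence $(v_j,\Omega)\preceq(F_j,\Omega)$, and (F1) shows that $F_j$ is almost independent of $\Omega$. Now (F2) gives $Z_0\preceq S_j$, proving the claim.

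For the chain of a main message $\mu$, its final sink gives (\ref{eqn1}). The symbol on $e_\mu$ is a function of $\mu$, so the claim and (F2) give $e_\mu\asymp\mu$. Applied to the additional sets of step 3, the claim then gives (\ref{eqn1}) for all the other chains. It therefore applies to every chain, and the lemma follows.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem2}}
\label{appC}

\begin{IEEEproof}
After changes on events of probability $o(1)$, we may assume that $T=T(a,b,c)$, $U=U(a,b)$, $U'=U'(a,c)$ and $g=g(b,c)$. From $b\preceq(T,a,c)\preceq(g,a,c)$ and (F2) we get $b\preceq(g,c)$. Similarly $c\preceq(g,b)$. In particular, $g$ is almost uniform.

Let $d$ be the normalized Hamming distance between maps from $A$ to $A$. It is invariant under composition with a permutation on either side. For random maps, write $\gamma\approx\gamma'$ if the expected distance tends to zero.

\textit{Step 1: A family of permutations.} Since $a\preceq(T,b,c)$, there are permutations $\theta_{bc}\approx T(\cdot,b,c)$. Write $T=F(U(a,b),c)$ w.h.p. If a composition of two maps on $A$ has an image of size $n-o(n)$, so does each factor. We may therefore replace $U(\cdot,b)$ and $F(\cdot,c)$ by the nearest permutations $\sigma_b$ and $\rho_c$. Treating $U'$ in the same way, and using $T\preceq(g,a)$, we find permutations with
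\[
\theta_{bc}\approx\rho_c\sigma_b\approx\rho'_b\sigma'_c\approx\tau_{g(b,c)} .
\]
For an independent copy $(b_0,c_0)$ of $(b,c)$, cancellation gives
\begin{equation}
\label{eqn2}
\theta_{bc}\approx\theta_{b_0c}\,\theta_{b_0c_0}^{-1}\,\theta_{bc_0}
\approx\theta_{bc_0}\,\theta_{b_0c_0}^{-1}\,\theta_{b_0c}.
\end{equation}
By averaging, we can fix $b_0$ and $c_0$ so that (\ref{eqn2}) and all of the following still hold:
\[
\theta_{bc_0}\approx\tau_{g(b,c_0)},\quad
\theta_{b_0c}\approx\tau_{g(b_0,c)},\quad
b\preceq g(b,c_0),\quad c\preceq g(b_0,c),\quad
b\preceq(a,\theta_{bc_0}(a)).
\]
Relabel the values of $T$ so that $\theta_{b_0c_0}$ is the identity. Relabel those of $b$ and of $c$ so that $g(b,c_0)=b$ and $g(b_0,c)=c$ w.h.p. Then
\begin{equation}
\label{eqn3}
\tau_b\tau_c\approx\tau_c\tau_b\approx\tau_{g(b,c)},\qquad b\preceq(a,\tau_b(a)).
\end{equation}
Let $B$ be the set of values $b$ that are recovered correctly from $(a,\tau_b(a))$ for at least three quarters of the values $a$. Then $|B|=n-o(n)$, and
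\begin{equation}
\label{eqn4}
d(\tau_b,\tau_{b'})\geq 1/2\quad\text{for distinct }b,b'\in B.
\end{equation}

\textit{Step 2: An exact group.} Let $0<\eta<1/100$. For $1\leq k\leq4$, let $\Gamma_k$ be the set of permutations $\gamma$ with the following property: for all but at most $k\eta n$ elements $b\in B$, there is $b'\in B$ with $d(\gamma\tau_b,\tau_{b'})\leq k\eta$. By (\ref{eqn4}), the partial map $b\mapsto b'$ is well defined and injective. Hence $\Gamma_k^{-1}=\Gamma_k$ and $\Gamma_k\Gamma_l\subseteq\Gamma_{k+l}$ for $k+l\leq4$.

By (\ref{eqn3}) and Markov's inequality, we can let $\eta\to0$ so slowly that $C=\{c\in B:\tau_c\in\Gamma_1\}$ has $n-o(n)$ elements. Every $\gamma\in\Gamma_k$ has two properties, with estimates uniform in $\gamma$.
\begin{enumerate}
\item[(a)] For $n-o(n)$ pairs $(b,b')\in C^2$, $\gamma$ is within $k\eta$ of $\tau_{b'}\tau_b^{-1}\in\Gamma_2$. This follows from the injectivity of $b\mapsto b'$.
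\item[(b)] If $d(\gamma,\mathrm{id})\leq1/4$, then $d(\gamma,\mathrm{id})\leq k\eta$. Indeed, (\ref{eqn4}) then forces $b'=b$.
\end{enumerate}

Call two elements of $\Gamma_2$ equivalent if their distance is at most $1/4$. By (b) the distance is then at most $4\eta$, so this is an equivalence relation. Let $G$ be the set of classes. Define $[\gamma][\gamma']$ as the class of an element of $\Gamma_2$ within $4\eta$ of $\gamma\gamma'$, which exists by (a). Any two choices of representatives and of this element give results within $16\eta$ of each other. So do the two bracketings of a triple product. The product is thus well defined and associative, with identity $[\mathrm{id}]$ and inverses $[\gamma^{-1}]$.

By (a), each class contains $\tau_{b'}\tau_b^{-1}$ for at least $n-o(n)$ of the at most $n^2$ pairs. Hence $|G|\leq n+o(n)$. Put $\pi(c)=[\tau_c]$ for $c\in C$, and extend $\pi$ arbitrarily to $A$. By (\ref{eqn4}) it is injective on $C$, so $|G|=n+o(n)$. By (\ref{eqn3}),
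\[
\pi(b)\pi(c)=\pi(c)\pi(b)=\pi(g)\quad\text{w.h.p.}
\]
In a non-abelian group at most three quarters of the pairs commute, so $G$ is abelian. Undoing the relabellings of $b$ and $c$ gives the two maps of the lemma.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem3}}
\label{appD}

\begin{IEEEproof}
By Lemma \ref{lem1} and (D2)--(D4), Lemma \ref{lem2} applies with $(a,b,c)=(x,m,m')$ and $(T,U,U',g)=(Q_x,P_x,P'_x,Q_0)$. The group $G$ is nonzero because $n\geq2$. The variables $\pi(m)$ and $\pi'(m')$ are almost uniform on $G$. Since $\preceq$ is unaffected by changes of probability $o(1)$, we may take $m,m'$ themselves to be uniform on $G$, independent of each other and of $X=(x,y,w)$, with $Q_0\asymp m+m'$.

Fix $t\in V$. Lemma \ref{lem1} gives $P_t\preceq(m,X)$ and $m\preceq(P_t,m',X)$, and so $m\preceq(P_t,X)$ by (F2). With (D1) and (D2), we obtain functions $r,F,H$ such that w.h.p.
\[
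Q_t=r(m+m',X)=F(P_t,m'),\qquad m=H(P_t,X).
\]
Let $X_0$ be an independent copy of $X$. By (F1), $(P_t,m',X)$ is almost uniform, so $(P_t,m',X_0)$ has the same distribution up to $o(1)$. The identity $F(P_t,m')=r(H(P_t,X)+m',X)$ therefore holds w.h.p. with $X_0$ in place of $X$. Thus
\[
r(m+m',X)=r(m_0+m',X_0)\quad\text{w.h.p.},
\]
where $m_0=H(P_t,X_0)$ may be taken to be a function of $(m,X,X_0)$.

Fix values of $m$ and $X_0$ for which this identity still holds w.h.p. Then $m_0-m$ becomes a function $\phi_t(X)$, and $r(s,X)=r(s+\phi_t(X),X_0)$ w.h.p., for $s$ uniform and independent of $X$. Returning to random $m$, we have $Q_t\preceq m+m'+\phi_t$. As $m\preceq(Q_t,m',X)$, the variable $Q_t$ is almost uniform. By (F1),
\[
Q_t\asymp m+m'+\phi_t .
\]
Now $Q_t\preceq(P_t,m')$ and (F2) give $m+\phi_t\preceq P_t$. Likewise, $Q_t\preceq(m,P'_t)$ gives $m'+\phi_t\preceq P'_t$. By (F1),
\begin{equation}
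\label{eqn5}
P_t\asymp m+\phi_t,\qquad P'_t\asymp m'+\phi_t .
\end{equation}

Property (ii) follows from (D5), (\ref{eqn5}) and (F2). In the same way, (D3) gives $\phi_s\asymp s$ for $s\in\{x,y,w\}$. Hence $(\phi_x,\phi_y,\phi_w)$ is almost uniform on $G^3$, and we may use it in place of $(x,y,w)$, as we did for $m$ and $m'$.

Finally, (D2) gives
\[
\phi_{t+t'}-\phi_t-\phi_{t'}\preceq(m+\phi_t,\ m'+\phi_{t'}).
\]
The right side is independent of $X$, so the left side is constant w.h.p. Taking $t=t'=0$ and then $t=t'=x$ shows that $2x$ is constant w.h.p. The kernel of multiplication by two thus contains more than half of $G$, and so $G$ is an $\F_2$-vector space. Keep $\phi_t$ for the basis terms and extend it linearly to $V$. This changes each $\phi_t$ only by a constant w.h.p., so it gives (i) and preserves (ii).
\end{IEEEproof}

\section{Proof of Lemma \ref{lem4}}
\label{appE}

We need two standard facts about maps between finite $\F_2$-vector spaces.
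\begin{enumerate}
\item[(F3)] A nonzero polynomial map of degree at most two is nonzero on at least a quarter of its domain. Hence such a map vanishes identically if it vanishes w.h.p.
\item[(F4)] If $F(a)+F(b)+F(c)+F(a+b+c)\neq0$ with probability at most $\delta<1/6$, then $F$ agrees with an affine map outside a fraction $2\delta$ of its domain.
\end{enumerate}
Fact (F3) is the minimum distance of the second-order Reed--Muller code. The theorem of Blum, Luby and Rubinfeld \cite{BLR} states that a map between finite groups which violates additivity with probability at most $\delta<1/6$ agrees with a homomorphism outside a fraction $2\delta$ of its domain. Applying it to $a\mapsto F(a+c)+F(c)$, for the best $c$, gives (F4).

\begin{IEEEproof}
Constants added to the $\phi_t$ do not affect (ii), and we drop them. Throughout, $d$ is a further independent uniform element of $G$.

Suppose that $F_1(a,u)+F_2(b,u)\preceq(u,a+b)$, where $a,b,u$ are independent and uniform. Adding $d$ to both $a$ and $b$ gives
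\[
F_1(a+d,u)+F_1(a,u)=F_2(b+d,u)+F_2(b,u)\quad\text{w.h.p.}
\]
Comparing two independent values of $a$ shows that $F_1(\cdot,u)$ passes the test in (F4) w.h.p., and the same holds for $F_2$. By (F4) and (F3) we conclude:
\begin{enumerate}
\item[($*$)] $F_1$ and $F_2$ agree w.h.p. with maps that are affine in the first argument, and the linear parts of these maps coincide for all but a fraction $o(1)$ of the values $u$.
\end{enumerate}

\textit{Step 1: The map $\alpha$.} By (R1), each basis term gives a function of the variables that occur in it. By (R2) and ($*$), there is a single linear map $\alpha$ such that $\phi_{\bar x}=\alpha x$, $\phi_{\bar y}=\alpha y$ and $\phi_{\bar w}=\alpha w$ w.h.p. If a linear map has a nonzero kernel, its uniform input can be recovered with probability at most $1/2$. Thus (R8) and (R9) show that $\alpha$ and $1+\alpha$ are injective.

\textit{Step 2: A bilinear product.} Put $f(x,y)=\phi_{xy}$, $g(x,w)=\phi_{xw}$ and $h(y,w)=\phi_{yw}$. By (R3) and ($*$), each of these is close to a map affine in its first argument, and also to a map affine in its second.

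Change $f$ so that every $f(x,\cdot)$ is affine. For independent uniform $a,b,c,y$,
\[
f(a,y)+f(b,y)+f(c,y)+f(a+b+c,y)=0\quad\text{w.h.p.}
\]
By (F3), for almost all $(a,b,c)$ this holds for every $y$. Apply (F4) to $x\mapsto f(x,\cdot)$, which takes values in the space of affine maps on $G$. It follows that $f$ agrees w.h.p. with a map that is affine in each argument. We replace $f$ by that map, and do the same for $g$ and $h$.

The linear parts compared in ($*$) now depend affinely on $u$, so they coincide for every $u$. The three rules of (R3) therefore give a symmetric bilinear map $B$ and linear maps $\lambda_1,\lambda_2,\lambda_3$ such that
\begin{align*}
f&=B(x,y)+\lambda_1x+\lambda_2y,\\
g&=B(x,w)+\lambda_3x+\lambda_2w,\\
h&=B(y,w)+\lambda_3y+\lambda_1w.
\end{align*}

\textit{Step 3: The Boolean laws.} By (R4), adding $d$ to each of $x,y,w$ leaves $f+g+h+w$ unchanged w.h.p., and so always, by (F3). At $x=y=w=0$ this says that $B(d,d)=d$ for all $d$.

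Put $L_x=B(x,\cdot)+\lambda_2$, so that $g(x,w)=g(x,f+w)+L_xf$. By (R5), $f+L_xf\preceq(x,f+w)$. As $f+w$ is independent of $(x,y)$, (F2) gives $f+L_xf\preceq x$. This expression is affine in $y$, with linear part $L_x+L_x^2$. Hence $L_x+L_x^2=0$ for almost all $x$, and then for all $x$ by (F3). Summing this identity over $x=0,a,b,a+b$ gives
\[
B(a,B(b,c))=B(b,B(a,c))\quad\text{for all }a,b,c.
\]
With symmetry, $B(a,B(b,c))=B(a,B(c,b))=B(c,B(a,b))=B(B(a,b),c)$. Thus $(G,+,B)$ is a Boolean ring.

\textit{Step 4: $\alpha$ preserves the product.} Put $f'(x,y)=\phi_{\bar x\bar y}$ and $h'(y,w)=\phi_{\bar yw}$. Rule (R6) gives $f'+\alpha w\preceq f+w$, and hence $f'+\alpha f\preceq f+w$. By (F2), $f'=\alpha f$ w.h.p., up to a constant.

The first rule of (R7) gives $h'+g\preceq(w,x+\alpha y)$. Adding $g(x+\alpha y,w)$, we get
\[
h'+B(\alpha y,w)+\lambda_3\alpha y\preceq(w,x+\alpha y).
\]
As $x+\alpha y$ is independent of $(y,w)$, there is a function $\kappa$ with $h'=B(\alpha y,w)+\lambda_3\alpha y+\kappa(w)$ w.h.p.

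By the second rule of (R7), $f'+h'$ is w.h.p. unchanged when $(x,w)$ is replaced by $(x+d,w+\alpha d)$. That is, w.h.p.
\[
\alpha B(d,y)+B(\alpha d,\alpha y)=\alpha\lambda_1d+\kappa(w+\alpha d)+\kappa(w).
\]
The left side is bilinear, and the right side does not involve $y$. Adding the identities for two independent values of $y$ shows that the bilinear map vanishes w.h.p., and so identically by (F3). Hence $\alpha$ is an injective endomorphism of a finite ring, and is an automorphism.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm2}}
\label{appF}

\begin{IEEEproof}
Replace $z$ in $\Sigma$ by an unknown $\xi_1$, and multiply every equation by $\xi_1-1$. Move negative terms to the other side, add $1$ to both sides, and introduce an unknown for each subexpression. This gives an equivalent system $\Sigma'$ in $\xi_0=1,\xi_1,\dots,\xi_r$, whose equations have the form $\xi_k=\xi_i+\xi_j$ or $\xi_k=\xi_i\xi_j$. With $\xi_1=1$, it is solvable over every field. For $\lambda\in\F_q\setminus\{0\}$, it is solvable in $\F_q(z)$ with $\xi_1=\lambda z$ exactly when $\Sigma$ is, because $z\mapsto\lambda z$ is an automorphism of $\F_q(z)$.

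\textit{The network.} The messages are $a,b,c,u$. We use the conventions of Subsection \ref{subsec3a}, and a node observes a message by a direct edge from its source. For $0\leq i\leq r$ there are four named edges, intended to carry multiples of
\begin{equation}
\label{eqn6}
A_i=a+\xi_ib,\qquad C_i=c+\xi_ib,\qquad D_i=a-\xi_ic,\qquad E_i=a+\xi_ib-c .
\end{equation}
The tail of each, other than $A_0$ and $A_1$, observes the messages that appear in its formula. Take also a node $a'$ that observes only $a$, and a node $b'$ that observes only $b$. The tail of $A_0$ receives one edge from each of $a'$ and $b'$. The tail of $A_1$ receives an edge from $a'$ and a path of two edges from $b'$.

A sink that observes an edge and three of the messages, and demands the fourth, forces the coefficient of the fourth message on that edge to be nonzero. We add such sinks for $a$ on each $A_i,D_i,E_i$, for $c$ on each $C_i$ and on $D_0$, and for $b$ on $A_0$ and $A_1$.

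We also impose conditions $R\in\langle P,Q\rangle$, the span being over $\F_q(z)$. For each of them, form an edge $W$ from $R$ and $u$. Add a sink that observes $W,b,c,u$ and demands $a$, and a sink that observes $W,P,Q$ and demands $u$. In a linear solution $W=\rho R+\omega u$, and the first sink forces $\rho\neq0$. As $P,Q,R$ do not involve $u$, the second sink then forces $R\in\langle P,Q\rangle$. Conversely, if the condition holds and $R$ involves $a$, both sinks can decode whenever $\rho\omega\neq0$. For all $i$ we impose
\begin{equation}
\label{eqn7}
A_i\in\langle D_0,C_i\rangle,\qquad A_i\in\langle D_i,C_0\rangle,\qquad
E_i\in\langle D_0,b\rangle,\qquad E_i\in\langle A_i,c\rangle .
\end{equation}
Finally, we impose $A_k\in\langle E_i,C_j\rangle$ for each equation $\xi_k=\xi_i+\xi_j$, and $A_k\in\langle D_i,C_j\rangle$ for each equation $\xi_k=\xi_i\xi_j$. For the vectors (\ref{eqn6}), comparing coefficients shows that (\ref{eqn7}) always holds, and that each of the final conditions is equivalent to its equation.

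\textit{From equations to codes.} Take a solution of $\Sigma'$ with $\xi_1=z$. Let the intermediate nodes add their inputs, and let the sources supply the coefficients in (\ref{eqn6}), sending $a$ and $b$ unfiltered to $a'$ and $b'$. Each named edge in (\ref{eqn6}) then carries its intended vector times a power of $z$, and all the sinks can decode. The same construction with $\xi_1=1$ and no delays solves $\Gi$, which proves (A).

\textit{From codes to equations.} Take a linear solution of $\Gu$. Rescale the coordinates $b$ and $c$ so that $A_0$ and $D_0$ are proportional to $a+b$ and $a-c$. Define $\xi_i$ by requiring $A_i$ to be proportional to $a+\xi_ib$. The conditions (\ref{eqn7}) show in turn that $C_i$, $D_i$ and $E_i$ are proportional to the vectors in (\ref{eqn6}). Hence the $\xi_i$ solve $\Sigma'$.

The edges $A_0$ and $A_1$ are both obtained, without memory, from the two sequences entering $a'$ and $b'$. All four coefficients are nonzero, and the path from $b'$ to $A_1$ is one edge longer than the other three. Therefore $\xi_1=\lambda z$ for some nonzero $\lambda\in\F_q$, and $\Sigma$ has a solution in $\F_q(z)$. This proves (B).
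\end{IEEEproof}

\end{document}
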